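# How many models does Gaussian model selection need on a convex set?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, the worst-case price of using a short list of linear models to estimate a parameter that lies in a convex set and is observed in Gaussian white noise of known level $\varepsilon$. If the minimax risk of the set is at most $n\varepsilon^2$, with $n\ge1$, then a penalized projection estimator built on $M$ suitable models has risk at most $C\varepsilon^2[n+n^2/\log(eMn)]$. For all $n$ and $M$, there is such a set on which no selection rule improves on this order, even among all the coordinate models of $M$ orthonormal bases. For lists with at most $e^{LD}$ models of each dimension $D$, where $0<L\le1$, the worst ratio of the best achievable risk to the minimax risk plus $\varepsilon^2$ has exact order $L^{-1/2}$. The proofs rest on a dimension-free lower bound for the growth of the Bayes risk when a convex set is dilated. The lists depend on the set, and their construction is not algorithmic.

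## 1. Introducing the price of a short list of models

### 1.1. The statistical framework

Let $s$ be an unknown element of a real Hilbert space $\mathbb H$. We observe
$$Y(t)=\langle s,t\rangle+\varepsilon Z(t),\qquad t\in\mathbb H,$$
where $Z$ is isonormal and $\varepsilon>0$ is known. The minimax risk of a nonempty set $\mathcal T\subset\mathbb H$ is
$$R(\mathcal T,\varepsilon)=\inf_{\hat s}\sup_{s\in\mathcal T}\mathbb E_s\|\hat s-s\|^2 .$$

A *list* is a countable family $\mathcal F=\{S_m\}$ of linear subspaces, or *models*, of finite dimensions $D_m$. We write $\hat s_m$ for the projection estimator on $S_m$. A *selection estimator* is $\hat s_{\hat m}$, where $\hat m$ is any measurable function of the data. The *oracle accuracy* of the list is
$$a_O(s,\mathcal F,\varepsilon)=\inf_m\{d^2(s,S_m)+\varepsilon^2D_m\}.$$

We shall use Theorem 2 of Birgé and Massart (2001) in the following form. Suppose that $K>1$, that $L_m\ge0$, and that
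$$\Sigma=\sum_{D_m>0}e^{-L_mD_m}<\infty,\qquad \operatorname{pen}(m)\ge K\varepsilon^2D_m\big(1+\sqrt{2L_m}\big)^2 .$$
Then the *penalized projection estimator* $\tilde s$, which selects $m$ by minimizing $\operatorname{pen}(m)-\|\hat s_m\|^2$, satisfies
$$\mathbb E_s\|\tilde s-s\|^2\le C(K)\Big[\inf_m\{d^2(s,S_m)+\operatorname{pen}(m)\}+\Sigma\varepsilon^2\Big].\tag{1.1}$$

### 1.2. The number of models against the risk

Inequality (1.1) leaves the choice of the list to the statistician. In their Sect. 4.3, Birgé and Massart describe this choice as a compromise between the number of models and their quality of approximation. Their examples lie at the two ends of the range: one model per dimension for ellipsoids, and exponentially many for Besov bodies. It is natural to ask how far a list can be shortened, when the models may be any subspaces at all, and what is lost on the way.

For convex sets, the worst case is described by a single formula. Throughout the paper, $c$ and $C$ denote positive universal constants whose values may change.

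**Theorem 1.** *Let $\varepsilon>0$, let $n\ge1$ be real, let $M\ge1$ be an integer, and set*
$$\Psi(n,M)=n+\frac{n^2}{\log(eMn)} .$$

*i) For every convex $\mathcal T\subset\mathbb H$ with $R(\mathcal T,\varepsilon)\le n\varepsilon^2$, there are a list $\mathcal F$ of at most $M$ models and a penalty such that*
$$\sup_{s\in\mathcal T}\Big[a_O(s,\mathcal F,\varepsilon)+\mathbb E_s\|\tilde s-s\|^2\Big]\le C\varepsilon^2\Psi(n,M).$$

*ii) There are a Euclidean space $\mathbb H$ and a convex $\mathcal T\subset\mathbb H$ with $R(\mathcal T,\varepsilon)\le n\varepsilon^2$ such that every selection estimator based on at most $M$ models satisfies*
$$\sup_{s\in\mathcal T}\mathbb E_s\|\hat s_{\hat m}-s\|^2\ge c\,\varepsilon^2\Psi(n,M).$$
*The same bound holds for a list of any length in which each model is spanned by a subset of one of $M$ given orthonormal bases of $\mathbb H$.*

Thus, in the worst case, a number of models polynomial in $n$ gives the same order of risk as a single model. Beyond that range, the risk is inversely proportional to $\log M$ until it reaches the minimax level.

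Part i) is also a lower bound for all estimators. If no list of $M$ models has oracle accuracy below $A\varepsilon^2$ throughout the convex set $\mathcal T$, where $A\ge1$, then
$$R(\mathcal T,\varepsilon)+\varepsilon^2\ge c\,\varepsilon^2\min\Big\{A,\sqrt{A\log(eMA)}\Big\}.\tag{1.2}$$

All our optimality statements concern the worst convex set; a particular set may need far fewer models. We make no attempt to obtain reasonable numerical constants.

### 1.3. Some remarks on earlier work

The case $M=1$ is a question about Kolmogorov widths. Donoho, Liu and MacGibbon (1990) showed that one projection estimator is minimax up to a constant on compact, orthosymmetric, convex and quadratically convex sets, and that this fails on $l_1$-balls. Javanmard and Zhang (2012) treated symmetric polytopes, with a loss logarithmic in the number of facets.

The closest statistical work is that of Zhang (2013). For linear images of an $l_1$-ball, his Theorem 11 implies that one model achieves a risk of order $n^2\varepsilon^2$. His Remark 3 suggests that the underlying lower bound might be improved by the square root of a logarithm, and (1.2) with $M=1$ gives this improvement. He also combined projection on one subspace with constrained least squares on its complement, losing a factor that depends on the number of vertices. That estimator is studied further in the preprint arXiv:2612.45530. Our models in Sect. 4 have a similar two-part structure.

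The minimax risk of a convex set is known, up to constants, in terms of local entropy (Neykov, 2023, following ideas of Le Cam and Birgé). That description does not involve linear models. Approximation by $M$ subspaces is measured by the nonlinear widths of Temlyakov (1998). His inequalities, and those of Petrova and Wojtaszczyk (2022), bound entropy numbers by these widths, whereas we need the opposite direction.

In geometry, the nearest relatives of our Theorem 3 are the regular ellipsoids of Pisier (1989) and the entropy estimates of Paouris and Pathak (2026). There, the Euclidean structure is adapted to the body and the bounds involve the ambient dimension. Here, the Euclidean structure is imposed and the minimax risk takes the place of the dimension.

### 1.4. An overview of the paper

Section 2 collects facts about Bayes risks. Section 3 contains the main lower bound, which Sect. 4 turns into an approximation theorem. Section 5 returns to model selection and, in particular, to Mallows' $C_p$. The examples showing that our bounds cannot be improved are in Sect. 6. Two technical points are deferred to the Appendix.

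## 2. Bayes risks on convex sets

### 2.1. Notations and standard facts

In Sects. 2 and 3 we work in a Euclidean space with $\varepsilon=1$. The letters $Z,Z_0,Z_1$ denote standard Gaussian vectors, independent of everything else unless a joint law is specified. The letter $\mathcal K$ denotes a nonempty compact convex set.

Given a bounded random vector $X$, let $Y=X+Z$ and
$$\Delta(X)=\mathbb E[\operatorname{Cov}(X\mid Y)],\qquad b(X)=\operatorname{tr}\Delta(X),\qquad I(X)=I(X;Y),$$
where $I(\cdot\,;\cdot)$ is the mutual information. Thus $b(X)$ is a Bayes risk. Taking suprema over all $X$ with values in $\mathcal K$, we define
$$r(\mathcal K)=\sup b(X)\le R(\mathcal K,1),\qquad \operatorname{cap}(\mathcal K)=\sup I(X).$$
These two quantities are translation invariant and do not depend on the ambient space.

The function $t\mapsto b(tX)/t^2$ is nonincreasing. By Guo, Shamai and Verdú (2005),
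$$I(\beta X)-I(\alpha X)=\int_\alpha^\beta b(tX)\frac{dt}t,\qquad 0\le\alpha\le\beta .\tag{2.1}$$
Consequently $I(X)\le\frac12\mathbb E\|X-\mathbb EX\|^2$, and
$$\operatorname{cap}(\beta\mathcal K)-\operatorname{cap}(\alpha\mathcal K)\le\int_\alpha^\beta r(t\mathcal K)\frac{dt}t .\tag{2.2}$$
Using convexity for the first inequality, we also have
$$r(\mathcal K)\le r(t\mathcal K)\le t^2r(\mathcal K)\qquad\text{for }t\ge1.\tag{2.3}$$

If $V$ has law $\mu$, the variational formula for relative entropy gives
$$\mathbb Ef(V,U)\le I(V;U)+\mathbb E\log\int e^{f(x,U)}\mu(dx).\tag{2.4}$$
Call $V$ *$\kappa$-subgaussian* if $\mathbb Ee^{\langle u,V\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u$. Such a vector is centered. For any $U$ and any orthogonal projection $P(U)$ depending on $U$, it satisfies
$$\mathbb E\big\|\mathbb E[V\mid U]\big\|^2\le2\kappa I(V;U),\tag{2.5}$$
$$\mathbb E\|P(U)V\|^2\le4\kappa I(V;U)+2\kappa\,\mathbb E\operatorname{tr}P(U).\tag{2.6}$$
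These are selection bias bounds of the type used by Russo and Zou (2020). For (2.5), take $f(x,U)=\langle x,\mathbb E[V\mid U]\rangle/\kappa$ in (2.4). For (2.6), take $f(x,U)=\|P(U)x\|^2/(4\kappa)$ and note that, for fixed $P$,
$$\mathbb Ee^{\|PV\|^2/(4\kappa)}=\mathbb Ee^{\langle PZ,V\rangle/\sqrt{2\kappa}}\le\mathbb Ee^{\|PZ\|^2/4}=2^{\operatorname{tr}P/2}.$$

### 2.2. Linear images

The next result says that a contraction cannot make a convex set much harder to estimate. A related bound for local coverings appears in arXiv:2612.45530, Lemma 1. The second step of our proof follows the pattern of the inequalities for entropies of sums (Madiman, 2008).

**Proposition 1.** *If $A$ is a linear map between Euclidean spaces with $\|A\|\le1$, then $r(A\mathcal K)\le30\,r(\mathcal K)$. Moreover, $r(\mathcal K-\mathcal K)\le120\,r(\mathcal K)$.*

*Proof.* We first show that
$$r(\mathcal K)\le8[\operatorname{cap}(2\mathcal K)-\operatorname{cap}(\mathcal K/6)].\tag{2.7}$$
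Take independent $X,U$ in $\mathcal K$, and set $Y=X+U+Z$ and $Y_0=X+Z_0$. By the chain rule,
$$\operatorname{cap}(2\mathcal K)\ge I(X,U;Y\mid Y_0)=I(U;Y,Y_0)+I(\sqrt2X)-I(X).$$
By (2.1) and the monotonicity of $b(tX)/t^2$, the last difference is at least $b(\sqrt2X)/4$.

By (2.3), the estimator $\mathbb E[X+U\mid Y]-\mathbb E[X\mid Y_0]$ of $U$ has mean squared error at most $9r(\mathcal K)$. Hence
$$I(U/6)\le I(U;Y,Y_0)+I(U;U/6+Z_1\mid Y,Y_0)\le I(U;Y,Y_0)+\frac{9r(\mathcal K)}{72}.$$
Combining these bounds and taking suprema over $X$ and $U$ gives (2.7).

Next, take independent $X$ in $2\mathcal K$ and $U$ in $\mathcal K/6$. One can simulate $AX+AU+Z_1$ from $X+U+Z$ by applying $A$ and adding independent Gaussian noise. Therefore
$$\begin{aligned}I(AX)-I(AU)&\le I(AX+AU)-I(AU)=I(X;AX+AU+Z_1)\\&\le I(X;X+U+Z)=I(X+U)-I(U).\end{aligned}$$
Thus $I(AX)+I(U)\le\operatorname{cap}(A\mathcal K/6)+\operatorname{cap}(13\mathcal K/6)$. Every law on $2A\mathcal K$ is the image of a law on $2\mathcal K$, so
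$$\operatorname{cap}(2A\mathcal K)-\operatorname{cap}(A\mathcal K/6)\le\operatorname{cap}(13\mathcal K/6)-\operatorname{cap}(\mathcal K/6).$$
By (2.2) and (2.3), the right-hand side is at most $(\log6+133/72)\,r(\mathcal K)$. Applying (2.7) to $A\mathcal K$ proves the first assertion.

For the second, $\mathcal K-\mathcal K$ is the image of $\sqrt2(\mathcal K\times\mathcal K)$ under a contraction, and $r(\sqrt2(\mathcal K\times\mathcal K))\le4r(\mathcal K)$. □

### 2.3. Two elementary lemmas

**Lemma 1.** *Let $S$ take its values in $\mathcal K$ and be jointly distributed with a standard Gaussian vector $\xi$. Suppose that $w=\mathbb E\langle S,\xi\rangle>0$, that $\mathbb E\|S\|^2\le9w$ and that $I(S;\xi)\le9w$. Then $r(\mathcal K)\ge cw$.*

*Proof.* Let $U=S/18+Z$ and $\hat S=\mathbb E[S\mid U]$. We have $I(U;\xi)\le I(U;S)\le w/72$, so (2.5) gives
$$\mathbb E\langle\hat S,\xi\rangle\le\sqrt{9w}\sqrt{w/36}=w/2 .$$
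Also $\mathbb E\|S-\hat S\|^2=18^2b(S/18)\le18^2r(\mathcal K)$ and $I(S,U;\xi)=I(S;\xi)$. A second use of (2.5) yields
$$w/2\le\mathbb E\langle S-\hat S,\xi\rangle\le18\sqrt{r(\mathcal K)}\sqrt{18w}.\qquad\square$$

**Lemma 2.** *If $h\ge1$ and $\operatorname{cap}(\mathcal K)\le h/2$, then $\mathcal K$ is covered by at most $e^h$ balls of radius $8\sqrt h$.*

*Proof.* Otherwise $\mathcal K$ contains $J=\lfloor e^h\rfloor+1\le e^{2h}$ points at mutual distances larger than $8\sqrt h$. Let $X$ be uniform on these points. The nearest neighbour rule recovers $X$ from $X+Z$ with error probability at most $Je^{-8h}\le e^{-6}$. Fano's inequality then gives $I(X)\ge0.99h-0.02>h/2$. □

## 3. A lower bound for dilated sets

### 3.1. The main result

The Bayes risk of a large ball hardly increases when the ball is dilated, since all the available directions already contribute fully to it. We now show that the risk must increase as soon as every direction contributes little.

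**Theorem 2.** *Let $g\ge1$ and $\theta\ge512$, and set*
$$\eta=\frac{e^{-\theta}}g,\qquad \sigma=g\sqrt{1+\frac{\log g}\theta}.\tag{3.1}$$
*If $X$ takes its values in a compact convex set $\mathcal K$ and $\Delta(X)\preceq\eta\,\mathrm{Id}$, then*
$$r(\sigma\mathcal K)\ge c\,g\,b(X).$$

When $\theta\ge\log g$, we have $\sigma\le\sqrt2g$. The growth is then linear, with no logarithmic loss, and this is what makes Theorem 1 exact.

We shall construct a sum $S$ of many vectors to which Lemma 1 applies. The terms must all be correlated with the same Gaussian vector while remaining almost orthogonal to each other. The next lemma makes this possible.

### 3.2. The effect of additional noise

For $0\le\rho\le1$, let $Q_\rho f(z)=\mathbb Ef(\rho z+\sqrt{1-\rho^2}Z)$ be the Ornstein–Uhlenbeck operator. It acts entrywise on vectors and matrices.

**Lemma 3.** *Let $V$ be bounded, $\kappa$-subgaussian and jointly distributed with a standard Gaussian vector $Z$. Suppose that, for some $\eta>0$,*
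$$v=\mathbb E\|V\|^2>0,\qquad\mathbb E[VV^{\top}]\preceq\eta\,\mathrm{Id},\qquad I(V;Z)\le v/2 .$$
*Let $0<\rho<1$ and $\xi=\rho Z+\sqrt{1-\rho^2}Z_1$. Let $\psi$ be a bounded smooth vector field with symmetric Jacobian satisfying $0\preceq\nabla\psi\preceq\mathrm{Id}$, and put $w=\mathbb E\langle\psi(\xi),\xi\rangle$. Then, for every $\theta>0$,*
$$\mathbb E\langle V,\psi(\xi)\rangle\le\frac{\rho v}{\sqrt{1-\rho^2}}\left[4\kappa+\frac{1+\rho^2\log(1+1/\eta)+\eta e^\theta w/v}{\theta}\right]^{1/2}.$$

*Proof.* Put $H=\int_0^1Q_t\nabla\psi\,dt$. Then $0\preceq H\preceq\mathrm{Id}$, and Gaussian integration by parts gives $\mathbb E\operatorname{tr}H(\xi)=w$.

*Step 1: reduction to a quadratic form.* Let $f(z)=\mathbb E[V\mid Z=z]$. Write $Z=\rho\xi+\sqrt{1-\rho^2}\zeta$, where $\zeta$ is standard Gaussian and independent of $\xi$. Then
$$\mathbb E[V\mid\xi]=Q_\rho f(\xi),\qquad\nabla Q_\rho f(\xi)=\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E[V\zeta^\top\mid\xi].$$
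We use the classical identity
$$\operatorname{Cov}(f_1(\xi),f_2(\xi))=\int_0^1\mathbb E\langle\nabla f_1(\xi),Q_t\nabla f_2(\xi)\rangle\,dt,$$
which can be checked on Hermite expansions. Applied to the coordinates of $Q_\rho f$ and $\psi$, it gives, since $V$ is centered,
$$\mathbb E\langle V,\psi(\xi)\rangle=\frac\rho{\sqrt{1-\rho^2}}\,\mathbb E\langle H(\xi)V,\zeta\rangle .$$
Now $I(\zeta;V,\xi)=I(\zeta;V\mid\xi)\le I(\zeta,\xi;V)=I(Z;V)$. By (2.5), $\mathbb E\|\mathbb E[\zeta\mid V,\xi]\|^2\le v$. Since $H^2\preceq H$, we obtain
$$\mathbb E\langle V,\psi(\xi)\rangle\le\frac{\rho\sqrt v}{\sqrt{1-\rho^2}}\Big(\mathbb E\langle V,H(\xi)V\rangle\Big)^{1/2}.\tag{3.2}$$

*Step 2: truncation.* Let $\Gamma_0(z)=\mathbb E[VV^\top\mid Z=z]$, and let $P(z)$ be its spectral projection on the eigenvalues larger than one. Then $\mathbb E\operatorname{tr}P(Z)\le v$, and (2.6) gives
$$\mathbb E\operatorname{tr}[P(Z)\Gamma_0(Z)]=\mathbb E\|P(Z)V\|^2\le4\kappa v.$$
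The matrix $\Gamma=(\mathrm{Id}-P)\Gamma_0$ satisfies $0\preceq\Gamma\preceq\mathrm{Id}$, $\mathbb E\Gamma\preceq\eta\,\mathrm{Id}$ and $\mathbb E\operatorname{tr}\Gamma\le v$. As $V$ and $\xi$ are independent given $Z$,
$$\mathbb E\langle V,H(\xi)V\rangle\le4\kappa v+\mathbb E\operatorname{tr}[H(\xi)\,Q_\rho\Gamma(\xi)].\tag{3.3}$$

*Step 3: decay of matrix entropy.* For $x\ge0$, let
$$\Phi(x)=(x+\eta)\log(1+x/\eta)-x,$$
so that $0\le\Phi(x)\le x\log(1+x/\eta)$. The matrix form of the entropy decay of $Q_\rho$, proved in Sect. 7.1, states that
$$\mathbb E\operatorname{tr}\Phi(Q_\rho\Gamma)\le(1-\rho^2)\operatorname{tr}\Phi(\mathbb E\Gamma)+\rho^2\,\mathbb E\operatorname{tr}\Phi(\Gamma).\tag{3.4}$$
By Step 2, the right-hand side is at most $v+\rho^2v\log(1+1/\eta)$.

For $x\ge0$ and $0\le y\le1$, Young's inequality gives
$$\theta xy\le\Phi(x)+\eta(e^{\theta y}-1-\theta y)\le\Phi(x)+\eta e^\theta y .$$
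The squared scalar products between two orthonormal bases form a doubly stochastic matrix. Using eigenbases of $H$ and $Q_\rho\Gamma$, we deduce that
$$\theta\operatorname{tr}[H\,Q_\rho\Gamma]\le\operatorname{tr}\Phi(Q_\rho\Gamma)+\eta e^\theta\operatorname{tr}H .$$
Take expectations, and insert the result in (3.3) and then in (3.2). □

### 3.3. Proof of Theorem 2

We may assume that $b(X)>0$.

*Step 1: a subgaussian vector correlated with the noise.* Let $X'$ be a conditionally independent copy of $X$ given $Y_0=X+Z_0$. The vector $Z_0'=Y_0-X'$ is standard Gaussian, and $X-X'=Z_0'-Z_0$. By the Cauchy–Schwarz inequality, $X-X'$ is $4$-subgaussian. Hence $W=(X-X')/64$ is $\kappa$-subgaussian with $\kappa=2^{-10}$, and
$$\mathbb E[WW^\top]=2^{-11}\Delta(X)\preceq\eta\,\mathrm{Id},\qquad v:=\mathbb E\|W\|^2=2^{-11}b(X).$$

Now let $V$ be a conditionally independent copy of $W$ given $Y=W+Z$, and put $\hat W=\mathbb E[W\mid Y]$. Then $V$ and $W$ have the same law $\mu$, and
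$$I(V;Z)\le I(V;Y)=I(W)\le v/2 .$$
By (2.5),
$$\mathbb E\langle V,Z\rangle=\mathbb E\langle\hat W,Y-W\rangle=v-\mathbb E\|\hat W\|^2\ge(1-\kappa)v .$$
Set
$$k=\Big\lceil512\,g\Big(1+\frac{\log g}\theta\Big)\Big\rceil,\qquad\rho=\sqrt{g/k},\qquad\xi=\rho Z+\sqrt{1-\rho^2}Z_1 .$$
The logarithmic Sobolev inequality of Gross (1975) implies that $Q_\rho$ multiplies the entropy relative to the Gaussian measure by at most $\rho^2$. Applying this conditionally on $V$, we get
$$I(V;\xi)\le\rho^2v/2,\qquad\text{while}\qquad\mathbb E\langle V,\xi\rangle\ge(1-\kappa)\rho v.\tag{3.5}$$

*Step 2: construction of the sum.* Consider the smooth convex function
$$\Lambda(u)=\log\int\exp\big(\rho\langle u,x\rangle-\rho^2\|x\|^2/8\big)\,\mu(dx).$$
Let $u(z)$ minimize $\frac12\|z-u\|^2+k\Lambda(u)$, and put
$$\psi(z)=z-u(z)=k\nabla\Lambda(u(z)).$$
This field is smooth and bounded. Its Jacobian $\mathrm{Id}-(\mathrm{Id}+k\nabla^2\Lambda(u(z)))^{-1}$ lies between $0$ and $\mathrm{Id}$.

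We sample $\psi$ as in Maurey's empirical method (Pisier, 1981). Given $\xi$, draw $V_1,\dots,V_k$ independently from
$$\nu_\xi(dx)=\exp\big(\rho\langle u(\xi),x\rangle-\rho^2\|x\|^2/8-\Lambda(u(\xi))\big)\,\mu(dx),$$
and let $S=\rho(V_1+\dots+V_k)$. Each $V_j$ lies in $(\mathcal K-\mathcal K)/64$, and $k\rho=\sqrt{kg}\le23\sigma$. Thus $S\in\sigma(\mathcal K-\mathcal K)$.

Since $\mathbb E[S\mid\xi]=\psi(\xi)$, we may write $w=\mathbb E\langle S,\xi\rangle=\mathbb E\langle\psi(\xi),\xi\rangle$. Let $\iota=k\,\mathbb E\,\mathrm{KL}(\nu_\xi\|\mu)$. By conditional independence,
$$I(S;\xi)\le\iota,\qquad\mathbb E\|S\|^2\le\mathbb E\|\psi(\xi)\|^2+g\,\mathbb E\|V_1\|^2 .$$
Computing $\iota$ from the density of $\nu_\xi$, and using $\xi=u(\xi)+\psi(\xi)$, gives
$$w=\mathbb E\|\psi(\xi)\|^2+\iota+\frac g8\,\mathbb E\|V_1\|^2+k\,\mathbb E\Lambda(u(\xi)).$$
Therefore
$$\tfrac18\mathbb E\|S\|^2+I(S;\xi)\le w-k\,\mathbb E\Lambda(u(\xi)).\tag{3.6}$$

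*Step 3: the correlation is large.* We claim that
$$w\ge gv/5\qquad\text{and}\qquad\tfrac18\mathbb E\|S\|^2+I(S;\xi)\le9w/8.\tag{3.7}$$

Suppose first that $w>gv$. Jensen's inequality gives $k\Lambda\ge-gv/8$, so (3.7) follows from (3.6).

Suppose now that $w\le gv$. The choice of $\eta$ and $k$ implies that
$$4\kappa=\frac1{256},\qquad\frac{1+\eta e^\theta w/v}\theta\le\frac1{256},\qquad\frac{\rho^2\log(1+1/\eta)}\theta\le\frac{2\rho^2(\theta+\log g)}\theta\le\frac1{256}.$$
Since $\rho^2\le1/512$, Lemma 3 gives $\mathbb E\langle V,\psi(\xi)\rangle\le\rho v/8$. We apply (2.4) to the pair $(V,\xi)$ of Step 1 and use (3.5):
$$\begin{aligned}\mathbb E\Lambda(u(\xi))&\ge\rho\,\mathbb E\langle V,\xi-\psi(\xi)\rangle-\rho^2v/8-I(V;\xi)\\&\ge\rho^2v\Big(1-\kappa-\frac18-\frac18-\frac12\Big)\ge\frac{\rho^2v}5 .\end{aligned}$$
The right-hand side of (3.6) is thus at most $w-gv/5$, and (3.7) follows again.

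Lemma 1 and (3.7) give $r(\sigma(\mathcal K-\mathcal K))\ge cgv$. Proposition 1 concludes the proof. □

## 4. Approximating a convex set by parallel models

### 4.1. The approximation theorem

**Theorem 3.** *Let $1\le h\le n\le D$ be real numbers, and set*
$$\delta^2(n,h,D)=\frac{n^2}h\cdot\frac{\log(eD/h)}{\log(eD/n)} .$$
*If $\mathcal T\subset\mathbb H$ is convex and $R(\mathcal T,\varepsilon)\le n\varepsilon^2$, there are a subspace $E$ of dimension at most $CD$ and at most $e^h$ points $t_j$ such that*
$$\sup_{s\in\mathcal T}\min_jd^2(s,t_j+E)\le C\varepsilon^2\delta^2(n,h,D).$$

The set $\mathcal T$ need not be symmetric, bounded or finite-dimensional. Proposition 4 below shows that $l_1$-balls attain this bound, including both logarithms, whenever $h\ge\log(eD)$.

We write $\Pi_E$ for the orthogonal projection onto $E^\perp$.

### 4.2. Removing the dominant directions

To use Theorem 2, we shrink a few directions until some least favourable prior has a small error in every direction.

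**Lemma 4.** *For every compact convex $\mathcal K$ and every $\eta>0$, there are a symmetric matrix $A$ with $0\preceq A\preceq\mathrm{Id}$ and a random vector $X$ in $\mathcal K$ such that*
$$b(AX)=r(A\mathcal K),\qquad\Delta(AX)\preceq\eta\,\mathrm{Id},\qquad\operatorname{rank}(\mathrm{Id}-A)\le r(A\mathcal K)/\eta .$$

*Proof.* Write $\Delta(\pi,A)$ for $\Delta(AX)$ when $X$ has law $\pi$. By Bayes' formula and dominated convergence, this matrix is jointly continuous in $A$ and, for the weak topology, in $\pi$. Its trace is a Bayes risk, hence concave in $\pi$.

To $(\pi,A)$ associate all pairs $(\pi',A')$ such that

- $\pi'$ maximizes $\operatorname{tr}\Delta(\pi',A)$ over the laws on $\mathcal K$;
- $A'$ minimizes $\operatorname{tr}[(\Delta(\pi,A)-\eta\,\mathrm{Id})A']$ over $0\preceq A'\preceq\mathrm{Id}$.

This correspondence acts on a compact convex set, has a closed graph, and has nonempty convex values. By Glicksberg (1952), it has a fixed point $(\pi,A)$.

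Let $(e_i,\lambda_i)$ be an orthonormal eigensystem of $\Delta(\pi,A)$. Minimality forces $Ae_i=e_i$ when $\lambda_i<\eta$, and $Ae_i=0$ when $\lambda_i>\eta$. The second case cannot occur, because $Ae_i=0$ implies $\langle AX,e_i\rangle=0$ and hence $\lambda_i=0$. So all $\lambda_i\le\eta$, and
$$\operatorname{rank}(\mathrm{Id}-A)\le|\{i:\lambda_i=\eta\}|\le b(AX)/\eta.\qquad\square$$

**Proposition 2.** *There is a universal $C_1\ge1$ with the following property. For every compact convex $\mathcal K$ and all $g,\theta,\sigma$ as in Theorem 2, some subspace $E$ satisfies*
$$\dim E\le C_1e^\theta r(\mathcal K),\qquad r(\Pi_E\mathcal K/\sigma)\le C_1r(\mathcal K)/g .$$

*Proof.* Apply Lemma 4 to $\mathcal K/\sigma$ with $\eta$ given by (3.1), and then Theorem 2 to $A\mathcal K/\sigma$. With Proposition 1, this gives
$$cg\,r(A\mathcal K/\sigma)\le r(A\mathcal K)\le30\,r(\mathcal K).$$
Let $E$ be the range of $\mathrm{Id}-A$. Its dimension is at most $ge^\theta r(A\mathcal K/\sigma)$. Since $\Pi_E=\Pi_EA$, we also have $r(\Pi_E\mathcal K/\sigma)\le30\,r(A\mathcal K/\sigma)$. □

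**Proposition 3.** *There is a universal $C_2\ge1$ such that every compact convex $\mathcal K$ admits a subspace $E$ with $\dim E\le C_2r(\mathcal K)$ and $\operatorname{cap}(\Pi_E\mathcal K)\le C_2r(\mathcal K)$.*

*Proof.* Take $g=2C_1$ and $\theta=512$, so that $\sigma$ is a universal constant. Start from $\mathcal K_0=\mathcal K$. Apply Proposition 2 to $\mathcal K_j$ within the orthogonal complement of $E_0,\dots,E_{j-1}$, call the resulting subspace $E_j$, and put $\mathcal K_{j+1}=\Pi_{E_j}\mathcal K_j/\sigma$.

Then $r(\mathcal K_j)\le2^{-j}r(\mathcal K)$, so $E=\bigoplus_jE_j$ has dimension at most $Cr(\mathcal K)$. Moreover $\Pi_E\mathcal K/\sigma^j=\Pi_E\mathcal K_j$. By (2.2), (2.3) and Proposition 1,
$$\operatorname{cap}(\Pi_E\mathcal K)\le\int_0^1r(t\,\Pi_E\mathcal K)\frac{dt}t\le30\log\sigma\sum_{j\ge0}2^{-j}r(\mathcal K).\qquad\square$$

### 4.3. Proof of Theorem 3

By scaling, we may take $\varepsilon=1$. By Sect. 7.2, it is enough to treat the convex hull $\mathcal K$ of a finite subset of $\mathcal T$. The projection of the observation on the span of $\mathcal K$ is sufficient for parameters in $\mathcal K$, so $r(\mathcal K)\le n$.

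Apply Proposition 2 with
$$g=2C_1C_2\,n/h,\qquad\theta=512+\log(D/n).$$
We obtain $E_1$, of dimension at most $CD$, such that $r(\Pi_{E_1}\mathcal K/\sigma)\le h/(2C_2)$. Proposition 3, applied within $E_1^\perp$, gives $E_2$ of dimension at most $h/2$ such that $\operatorname{cap}(\Pi_E\mathcal K/\sigma)\le h/2$ for $E=E_1\oplus E_2$.

By Lemma 2, $\Pi_E\mathcal K$ is covered by at most $e^h$ balls of squared radius
$$64h\sigma^2\le C\,\frac{n^2}h\Big(1+\frac{\log(n/h)}{\log(eD/n)}\Big)=C\delta^2(n,h,D).\qquad\square$$

## 5. Back to model selection

### 5.1. Proof of Theorem 1 i)

Take $h=\min\{n,\log(eMn)\}$ and $D=n^2/h$. Then $D\le\Psi(n,M)$. Since $D/h=(D/n)^2$, we also have $\delta^2(n,h,D)\le2D$.

Theorem 3 supplies a subspace $E$ and at most $e^h\le eMn$ points. Split these points into at most $M$ nonempty groups, each of size at most $\lceil en\rceil$. Let each model be the span of $E$ and one group. For some universal $C_3\ge1$,
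$$\max_mD_m\le C_3\Psi(n,M),\qquad\sup_{s\in\mathcal T}\min_md^2(s,S_m)\le C_3\varepsilon^2\Psi(n,M).\tag{5.1}$$
This bounds the oracle accuracy. There are at most $e^n$ models, so the weights $L_m=n/D_m$ give $\Sigma\le1$. The risk bound follows from (1.1) with $\operatorname{pen}(m)=2\varepsilon^2(\sqrt{D_m}+\sqrt{2n})^2$. □

### 5.2. Constant weights and Mallows' $C_p$

Say that a list has *growth rate at most $L$* if it contains at most $e^{LD}$ models of dimension $D$, for every $D\ge1$. Such lists can be used with a penalty proportional to the dimension.

**Theorem 4.** *Let $0<L\le1$.*

*i) Every convex $\mathcal T\subset\mathbb H$ admits a list of growth rate at most $L$, independent of $\varepsilon$, such that*
$$\sup_{s\in\mathcal T}\mathbb E_s\|\tilde s-s\|^2\le CL^{-1/2}\big[R(\mathcal T,\varepsilon)+\varepsilon^2\big]\qquad\text{for all }\varepsilon>0 .$$
*Here $\operatorname{pen}(m)=18\varepsilon^2D_m$. If $L\le1/32$, one may instead use Mallows' penalty $2\varepsilon^2D_m$.*

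*ii) There is an $l_1$-ball $\mathcal T$ such that every selection estimator based on a list of growth rate at most $L$ satisfies, for $\varepsilon=1$,*
$$\sup_{s\in\mathcal T}\mathbb E_s\|\hat s_{\hat m}-s\|^2\ge cL^{-1/2}\big[R(\mathcal T,1)+1\big].$$

*Proof of i).* We start from the model $\{0\}$ and add one family for each integer $n\ge1$ such that $\mathcal E_n=\{\varepsilon>0:R(\mathcal T,\varepsilon)\le n\varepsilon^2\}$ is nonempty. Put
$$\varepsilon_n=\inf\mathcal E_n,\qquad d_n=\lceil2C_3nL^{-1/2}\rceil,\qquad M_n=\lfloor e^{Ld_n}\rfloor .$$
The $d_n$ are distinct. Since $\log(eM_nn)\ge Ld_n\ge n\sqrt L$, we have $C_3\Psi(n,M_n)\le d_n$.

If $\varepsilon_n>0$, apply (5.1) at a level in $\mathcal E_n$ not exceeding $2\varepsilon_n$. We obtain at most $M_n$ models, of dimensions at most $d_n$, which approximate $\mathcal T$ with squared error at most $4\varepsilon_n^2d_n$.

If $\varepsilon_n=0$, the affine dimension of $\mathcal T$ is at most $n$. Indeed, the minimax risk of a $j$-dimensional cube is equivalent to $j\varepsilon^2$ as $\varepsilon\to0$. The span of $\mathcal T$ is then a single model with the same properties.

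Enlarge the models of the $n$-th family to dimension exactly $d_n$. All families with $d_n\ge\dim\mathbb H$ are replaced by one copy of $\mathbb H$. The resulting list has growth rate at most $L$.

Given $\varepsilon$ with $R(\mathcal T,\varepsilon)<\infty$, take $n=\lfloor R(\mathcal T,\varepsilon)/\varepsilon^2\rfloor+1$. Then $\varepsilon\ge\varepsilon_n$, so the oracle accuracy is at most $5\varepsilon^2d_n$ on $\mathcal T$. Now apply (1.1) with $L_m=2$ and $K=2$, for which $\Sigma\le1$. For Mallows' penalty, take $L_m=1/16$ and $K=1.09$, for which $\Sigma\le32$. □

Part ii) is proved in Sect. 6.1.

## 6. Lower bounds for lists and for libraries of bases

By scaling, we take $\varepsilon=1$ in this section. If $\mathcal T$ is the convex hull of $x_1,\dots,x_q$, the least squares estimator over $\mathcal T$ satisfies $\|\hat s-s\|^2\le\langle Z,\hat s-s\rangle$. Taking expectations gives the familiar bound
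$$R(\mathcal T,1)\le\max_j\|x_j\|\sqrt{2\log q}.\tag{6.1}$$

### 6.1. Lists with a small growth rate

*Proof of Theorem 4 ii).* Let $d\ge3$ be an integer and $N=\lfloor2d^2e^{Ld}\rfloor+1$. Let $\mathcal T$ be the $l_1$-ball of radius $\sqrt{2d}$ in $\mathbb R^N$. By (6.1), $R(\mathcal T,1)+1\le3d\sqrt L$ once $d$ is large enough.

Let $P_m$ be the orthogonal projection on $S_m$. If $D_m\le d$, at most $2d$ coordinate vectors $e_j$ satisfy $\|P_me_j\|^2\ge1/2$. There are at most $de^{Ld}$ nonzero models of this kind. Some vertex $s$ of $\mathcal T$ therefore satisfies $d^2(s,S_m)>d$ for all $m$ with $D_m\le d$.

For the other models, Chernoff's bound gives $\mathbb P[\|P_mZ\|^2\le e^{-4}D_m]\le e^{-3D_m/2}$. These probabilities sum to at most $\sum_{j>d}e^{-j/2}<1/2$. So, with probability at least $1/2$, every $\hat s_m$ has loss at least $e^{-4}d$ at $s$. □

### 6.2. Libraries of orthonormal bases

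Birgé and Massart (2001, Sect. 4.1) enrich their lists by mixing strategies attached to several bases. We show that, in the worst case, a whole basis is worth no more than one model. The example is a random polytope, in the manner of Gluskin (1981).

**Lemma 5.** *Suppose that $q=64NM\le e^{N/128}$. There is a polytope $\mathcal T\subset\mathbb R^N$ with $R(\mathcal T,1)\le\sqrt{8N\log q}$ such that, for any $M$ orthonormal bases of $\mathbb R^N$, every selection estimator based on their coordinate models has maximal risk at least $N/128$ over $\mathcal T$.*

*Proof.* The function $f(x)=(\sum_i x_i^2\wedge1)^{1/2}$ is $1$-Lipschitz. A standard normal variable $\gamma$ has $\mathbb E[\gamma^2\wedge1]>1/2$, so Hoeffding's inequality gives $\mathbb P[f(Z)\le\sqrt N/2]\le e^{-N/8}$.

Choose a $1/8$-net of the orthogonal group, for the operator norm, with at most $17^{N^2}$ elements. Draw independent standard Gaussian vectors $x_1,\dots,x_q$. The probability that some $O$ in the net has $f(Ox_j)\le\sqrt N/2$ for at least $64N$ indices $j$ is at most
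$$17^{N^2}\big(qe^{-N/8}\big)^{64N}\le e^{-4N^2}.$$
The probability that some $\|x_j\|$ exceeds $2\sqrt N$ is at most $qe^{-N/2}$. Fix a realization that avoids both events, and let $\mathcal T$ be its convex hull. The bound on $R(\mathcal T,1)$ follows from (6.1).

By approximation from the net, every orthogonal $O$ has $f(Ox_j)\le\sqrt N/4$ for fewer than $64N$ indices $j$. Given $M$ bases, we can therefore find a point $s=x_j$ whose coordinates in each of them satisfy
$$\Omega:=\sum_i s_i^2\wedge1>N/16 .$$
In one such basis, let $Z_i$ be the coordinates of the noise. Every coordinate projection estimator has loss at least
$$\sum_i s_i^2\wedge Z_i^2\ \ge\ \sum_i(s_i^2\wedge1)(Z_i^2\wedge1).$$
By Hoeffding's inequality, this sum exceeds $\Omega/4>N/64$, except with probability at most $e^{-\Omega/8}\le e^{-N/128}$. A union bound over the $M$ bases leaves probability at least $1/2$. □

*Proof of Theorem 1 ii).* Every subspace is a coordinate model in some basis, so it is enough to prove the assertion about bases. Put $\ell=\log(eMn)$.

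If $n<161\ell$, then $\Psi(n,M)\le162n$, and we take $\mathcal T=\mathbb H=\mathbb R^{\lfloor n\rfloor}$, whose minimax risk is $\lfloor n\rfloor$.

Otherwise, take $N=\lfloor n^2/(40\ell)\rfloor$. Then $\log(64NM)\le5\ell\le N/128$. The polytope of Lemma 5 has minimax risk at most $n$, and $N/128\ge c\Psi(n,M)$. □

We can also express the price of a short list in terms of the ambient dimension.

**Corollary 1.** *For a convex $\mathcal T\subset\mathbb R^N$, consider the infimum of the maximal risks of selection estimators based on at most $M$ models, divided by $R(\mathcal T,1)+1$. The supremum of this ratio over $\mathcal T$ lies between two universal multiples of*
$$1+\sqrt{N/\log(eMN)} .$$
*The same holds for selection among the coordinate models of $M$ orthonormal bases.*

*Proof.* Let $n=R(\mathcal T,1)+1$ and $n_0=\sqrt{N\log(eMN)}$. If $n\ge n_0$, use the single model $\mathbb R^N$. Otherwise use Theorem 1 i), noting that
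$$\frac n{\log(eMn)}\le\frac{n_0}{\log(eMn_0)}\le\frac{2n_0}{\log(eMN)} .$$
The lower bound follows from Lemma 5 when that lemma applies. When it does not, $N/\log(eMN)$ is bounded and $\mathcal T=\mathbb R^N$ suffices. □

### 6.3. The $l_1$-balls are extremal in Theorem 3

The next computation combines the classical orders of the entropy (Schütt, 1984) and of the risk (Donoho and Johnstone, 1994) of $l_1$-balls.

**Proposition 4.** *Let $D\ge1$ and $\log(eD)\le h\le n\le D$. There is an $l_1$-ball $\mathcal T$ with $R(\mathcal T,1)\le n$ such that, for every subspace $E$ of dimension at most $D$ and every set of at most $e^h$ points $t_j$,*
$$\sup_{s\in\mathcal T}\min_jd^2(s,t_j+E)\ge c\,\delta^2(n,h,D).$$

*Proof.* Set
$$k=\Big\lceil\frac{2h}{\log(eD/h)}\Big\rceil\le\frac{3h}{\log(eD/h)},\qquad q=\Big\lceil\frac{128D}k\Big\rceil,\qquad N=kq .$$
Then $128D\le N\le131D$, $q\ge42D/h$ and $q^{k/2}\ge e^h$. Let $\lambda^2=2\log(2N/n)\le12\log(eD/n)$, and let $\mathcal T\subset\mathbb R^N$ be the $l_1$-ball of radius $a=n/(8\lambda)$.

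The least squares estimator satisfies
$$\|\hat s-s\|^2\le2a\lambda+\|\hat s-s\|\Big(\sum_i(|Z_i|-\lambda)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|Z_i|-\lambda)_+^2\le e^{-\lambda^2/2}$, its risk is at most $4a\lambda+Ne^{-\lambda^2/2}=n$.

Divide the coordinates into $k$ blocks of size $q$. Consider the $(2q)^k$ vectors $x$ with exactly one nonzero entry, equal to $\pm1$, in each block. The squared norm of their projection on $E$ has mean at most $D/q\le k/128$. At least half of them therefore have a projection of norm at most $\sqrt k/8$; call these *good*.

Two good vectors within $\sqrt k/8$ of the same translate of $E$ differ in at most $k/8$ blocks. So each translate serves at most $2^k(2q)^{k/8}$ good vectors. The number of translates needed is thus at least
$$2^{-k-1}(2q)^{7k/8}>q^{k/2}\ge e^h .$$
Since $ax/k\in\mathcal T$, the squared approximation error exceeds $a^2/(64k)\ge c\,\delta^2(n,h,D)$. □

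### 6.4. Convexity cannot be omitted

Let $\mathcal T$ be the cone of $d\times d$ matrices of rank at most one. The least squares estimator has loss at most $8\|Z\|_{\rm op}^2$, so $R(\mathcal T,1)\le Cd$.

Suppose that a list with finitely many models in each dimension has oracle accuracy below $d^2$ throughout $\mathcal T$. The cone is then within bounded distance of a finite union of proper subspaces and, by homogeneity, is contained in that union. Hence a finite product of nonzero bilinear forms vanishes identically, which is impossible. On this cone, no finite list avoids the order $d^2$.

## 7. Appendix

### 7.1. Proof of (3.4)

Inequalities of this kind are known for matrix entropies; see Chen and Tropp (2014) for the closely related tensorization property. We give the usual semigroup argument.

For $A$ positive definite and $B$ symmetric, let
$$\mathcal Q(A,B)=\int_0^\infty\operatorname{tr}\big[B(A+x)^{-1}B(A+x)^{-1}\big]\,dx .$$
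This function is jointly convex (Lieb, 1973). For $0\le\rho<1$, the field $F_\rho=Q_\rho\Gamma$ is smooth with bounded derivatives. Put $\varphi(\rho)=\mathbb E\operatorname{tr}\Phi(F_\rho)$. Since $\Phi'(x)=\log(1+x/\eta)$, Gaussian integration by parts gives
$$\rho\varphi'(\rho)=\sum_i\mathbb E\,\mathcal Q(F_\rho+\eta\,\mathrm{Id},\partial_iF_\rho).$$
For $0<\alpha<1$, we have $F_{\alpha\rho}=Q_\alpha F_\rho$ and $\partial_iF_{\alpha\rho}=\alpha Q_\alpha\partial_iF_\rho$. Jensen's inequality therefore gives $\alpha\rho\,\varphi'(\alpha\rho)\le\alpha^2\rho\,\varphi'(\rho)$.

Thus $\varphi'(\rho)/\rho$ is nondecreasing, which means that $\varphi$ is a convex function of $\rho^2$. Finally, $\varphi(0)=\operatorname{tr}\Phi(\mathbb E\Gamma)$, and $\varphi(\rho)\le\mathbb E\operatorname{tr}\Phi(\Gamma)$ for all $\rho<1$ by convexity of $\operatorname{tr}\Phi$. This proves (3.4). □

### 7.2. From finite subsets to the whole set

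Fix integers $d,J$ and a number $\delta$. Suppose that every finite $F\subset\mathcal T$ is within $\delta$ of a union of $J$ translates $t_{j,F}+E_F$, with $\dim E_F\le d$. We show that the same holds for $\mathcal T$.

We may assume that $t_{j,F}\perp E_F$. Let $e_{1,F},\dots,e_{d,F}$ be an orthonormal basis of $E_F$, completed by zeros if necessary. Choose an ultrafilter on the finite subsets of $\mathcal T$ that contains $\{F:s\in F\}$ for each $s\in\mathcal T$. Let $e_i$ be the weak limit of $e_{i,F}$. Keep only those $j$ for which $\|t_{j,F}\|$ has a finite limit, and let $t_j$ be the corresponding weak limits.

Given $s\in\mathcal T$, there is an index $j$ such that
$$\Big\|s-t_{j,F}-\sum_i\langle s,e_{i,F}\rangle e_{i,F}\Big\|\le\delta$$
on a set belonging to the ultrafilter. On this set $\|t_{j,F}\|\le\|s\|+\delta$, so the index $j$ has been kept. By weak lower semicontinuity of the norm, $s$ is within $\delta$ of $t_j+\operatorname{span}(e_1,\dots,e_d)$. □
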